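# The exact order of the stationarity error in smooth sample average approximation of convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math Program 119:371–401, 2009) bound the error of a stationary point of a smoothed sample average approximation by a gradient error evaluated at that point. We determine the worst-case expected size of this gradient error for convex problems posed in the unit ball of $\mathbb R^m$, $m\ge2$, whose smoothed integrands are $1$-Lipschitz and have $1/\epsilon$-Lipschitz gradients, $\epsilon\le1$. With $N$ samples and $u=\min\{1,m\ln(N/\epsilon)/N\}$, it has order $\sqrt{u/\ln(e/u)}$. The constants are absolute when $\epsilon\le cN^{-5}$ and depend only on $m$ otherwise. In fixed dimension the worst-case rate is therefore $N^{-1/2}$ if and only if $1/\epsilon$ grows at most polynomially in $N$. Uniform convergence of gradients cannot give this rate. The lower bound for small $\epsilon$ comes from a mean–conditional value-at-risk problem whose sample solutions store the sample in their digits.

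**Keywords** Smoothing method · Sample average approximation · Stationary points · Error bound · Lower bound

**Mathematics Subject Classification (2020)** 90C15 · 90C25 · 60G50

## 1 Introduction

We study the convex stochastic program

$$\min\ F(x):=\mathbb E[f(x,\xi)]\quad\text{s.t. } x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is compact and convex, and $f(\cdot,\xi)$ is convex and Lipschitz but possibly nonsmooth. A standard example is the minimization of conditional value-at-risk (CVaR) [12].

Building on a treatment of CVaR by Alexander et al. [1], Xu and Zhang [16] replace $f$ by a smoothing $\hat f(x,\xi,\epsilon)$. They draw an i.i.d. sample $\xi^1,\dots,\xi^N$ and solve the sample average approximation (SAA)

$$\min\ \hat f_N(x):=\frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon)\quad\text{s.t. } x\in\mathcal X. \tag{1.2}$$

Put $\hat F(x):=\mathbb E[\hat f(x,\xi,\epsilon)]$. Under metric regularity, their Theorem 4.2 bounds the distance from a stationary point $x$ of (1.2) to the stationary set of $\hat F$ by a multiple of

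$$e_N(x):=\min\big(\|\nabla\hat F(x)\|,\ \|\nabla\hat F(x)-\nabla\hat f_N(x)\|\big). \tag{1.3}$$

Even without regularity, $e_N(x)$ bounds the violation of the first order condition for $\hat F$ at $x$. Our question is how large $e_N$ can be at the computed solution when $\epsilon$ is small compared with $1/N$ or varies with $N$.

In [16, Remark 4.1] it is proposed to estimate (1.3) by a supremum over $x$. Covering arguments of this kind give $O(\sqrt{m\ln(N/\epsilon)/N})$; see [11], and [7] for Moreau envelopes. Uniform laws for the nonsmooth problem hold under additional structure [13,15], but Tian and Royset [14] show that they fail for convex integrands in two variables.

Areces, Duchi and Sommers [2] give a convex problem in which some SAA minimizers are far from stationary. In [3] they add a random linear term, or *tilt*, of scale $\tau$ to the sample objective. Apart from a regularization term, they obtain a residual $O(\tau m+1/(\tau N)+\sqrt{m/N})$. This estimate is uninformative for $\tau\le1/N$, so it does not reach the untilted problem (1.2). Other estimators with small gradients are studied in [8].

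To state our results, let $\Psi(u):=\sqrt{u/\ln(e/u)}$ for $0<u\le1$, let $\Psi(u):=1$ for $u>1$, and put

$$R(m,N,\epsilon):=\Psi\Big(\frac{m\ln(N/\epsilon)}{N}\Big). \tag{1.4}$$

We normalize the radius of $\mathcal X$ and the Lipschitz constant of the convex integrands to one, and prove the following.

- If the smoothed gradients are $1/\epsilon$-Lipschitz, the expected maximum of $e_N$ over the stationary points of (1.2) is $O(R(m,N,\epsilon))$ (Theorem 4.1). A version with approximate subgradients holds for the nonsmooth problem (Theorem 4.2).
- For $m\ge2$ this order is attained. The constants are absolute for $\epsilon\le cN^{-5}$ and depend only on $m$ for all $\epsilon\le1$ (Theorem 5.1 and Corollary 5.1).
- For each schedule $\epsilon_N\le N^{-6}/2$, a single problem in two variables attains this order infinitely often, with probability one (Theorem 5.2).

In fixed dimension $m\ge2$, polynomially small smoothing parameters thus preserve the rate $N^{-1/2}$, and no faster schedule does. For $\epsilon=N^{-a}$, $a>0$, the uniform deviation of the gradients can have the larger order $\sqrt{\ln N/N}$ (Example 5.1).

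The proofs use several earlier ideas. The change of variables for a tilted problem, and the expansion of its Jacobian into terms involving at most $m$ observations, appear in [3]. Nonnegative Bregman divergences are used to pass from sample to population in [6]. Entropy increments of random walks are a classical tool [4,9], and Lemma 3.1 was motivated by the Li–Yau inequality [10]. The new step in the upper bound is a comparison with problems in which one observation is repeated many times. It shows that a residual $t$ costs entropy of order $Nt^2$ at each of about $\ln(1/t)$ scales.

The lower bound combines an oscillating kink, as in [14], with a linear term that records the sample, as used in high dimension by Burla and Livni [5]. Here one coordinate records many sample statistics, at a cost in precision that matches the upper bound.

Section 2 fixes the assumptions. Section 3 treats smooth problems with a very small tilt, and Sect. 4 removes the tilt. Section 5 proves the lower bounds.

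## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d(x,\mathcal D)$ for the distance to a set and $\mathcal N_{\mathcal X}$ for the normal cone. We put $[z]_+:=\max(z,0)$. The symbols $\mathbb E_N$ and $\mathrm{Prob}_N$ denote sample means and sample frequencies, and $\mathbb E_\xi$ integrates over a fresh copy of $\xi$. Throughout, $N\ge2$, and $c,C$ are positive absolute constants that may change from line to line.

The function $\Psi$ is nondecreasing. Since $u\ln(e/u)$ increases to $1$ on $(0,1]$,

$$\Psi(u)\ge\min(u,1),\qquad \Psi(\lambda u)\le\lambda\Psi(u)\quad(\lambda\ge1). \tag{2.5}$$

We use these facts freely.

### 2.1 Assumptions and stationarity residuals

**Assumption 2.1** *The set $\mathcal X\subset B(0,1)$ is nonempty, closed and convex. The integrand $f$ is measurable and integrable in $\xi$, and $f(\cdot,\xi)$ is convex and $1$-Lipschitz on $B(0,2)$.*

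**Assumption 2.2** *We have $0<\epsilon\le1$, Assumption 2.1 holds for $\hat f(\cdot,\cdot,\epsilon)$, and $\nabla_x\hat f(\cdot,\xi,\epsilon)$ exists and is $1/\epsilon$-Lipschitz on $B(0,2)$.*

Let $S_N(\epsilon)$ be the set of stationary points of (1.2). For convex $\hat f$ these are its minimizers. Let $f_N:=\mathbb E_Nf$ and

$$S_N^\delta:=\{x\in\mathcal X: f_N(x)\le\min\nolimits_{\mathcal X}f_N+\delta\}.$$

**Definition 2.1** For $x\in\mathcal X$ and $\delta\ge0$, the *$\delta$-residual* of (1.1) is

$$r_\delta(x):=\inf\{\rho\ge0: F(z)\ge F(x)-\delta-\rho\|z-x\|\text{ for all }z\in\mathcal X\}.$$

This is the least norm of a $\delta$-subgradient at $x$ of $F$ plus the indicator of $\mathcal X$. In particular, $r_\delta(x)\le r_0(x)=d(0,\partial F(x)+\mathcal N_{\mathcal X}(x))$.

**Proposition 2.1** *Suppose that a positive multiple of $\hat f$ satisfies Assumption 2.2 and that $f\le\hat f\le f+\delta$. Then $S_N(\epsilon)\subset S_N^\delta$, and every $x\in S_N(\epsilon)$ satisfies*

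$$r_\delta(x)\le d\big(0,\nabla\hat F(x)+\mathcal N_{\mathcal X}(x)\big)\le e_N(x).$$

*Proof* The inclusion is immediate. Call the middle term $\rho$. For $z\in\mathcal X$, convexity gives

$$F(z)+\delta\ge\hat F(z)\ge\hat F(x)-\rho\|z-x\|\ge F(x)-\rho\|z-x\|.$$

The second inequality of the proposition holds because $\mathcal N_{\mathcal X}(x)$ contains both $0$ and $-\nabla\hat f_N(x)$. □

We also need a standard one-sided estimate.

**Lemma 2.1** *If $\mathcal H$ is a finite family of measurable functions of $\xi$ with values in $[0,1]$, then*

$$\mathbb E\max_{\eta\in\mathcal H}[\mathbb E\eta-2\mathbb E_N\eta]_+\le\frac{2\ln(1+|\mathcal H|)}N.$$

*Proof* Since $e^{-\eta}\le1-\eta/2$, we have $\mathbb E\exp\big(\frac N2(\mathbb E\eta-2\mathbb E_N\eta)\big)\le1$. Sum over $\mathcal H$ and the zero function, and apply Jensen's inequality. □

## 3 Smooth approximations with a small tilt

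We begin with an inequality for a random walk conditioned on its endpoint. Convolutions of densities are defined at every point by the usual integrals.

**Lemma 3.1** *Let $V$ be a random vector with $\|V\|\le4$ and a Borel density $h\le\bar h$. Let $h_n$ be the $n$-fold convolution of $h$. Suppose that $M\ge3$ and $h_M(s)>0$, and put $\varrho:=\frac14\|s/M-\mathbb EV\|$. There are numbers $I_2,\dots,I_M\ge0$ with*

$$\sum_{n=2}^M I_n\le\ln\frac{\bar h}{h_M(s)} \tag{3.6}$$

*such that, for all integers $n\ge2$ and $J\ge1$ with $nJ<M$, and all $\theta\in[0,1]$,*

$$2^{-J}\sum_{j=0}^J\binom Jj\frac{\mathbb E[h_{M-j}(s-jV)]}{h_M(s)}\ \ge\ 1+\frac{\theta J\varrho}2-\theta^2-\frac{JI_n}2. \tag{3.7}$$

*Proof* Let $(Y_1,\dots,Y_{M-1})$ have density

$$\frac{h(y_1)\cdots h(y_{M-1})\,h(s-y_1-\dots-y_{M-1})}{h_M(s)},$$

and put $Y_M:=s-Y_1-\dots-Y_{M-1}$. The $Y_i$ are exchangeable, so each has mean $s/M$. Write $Z_n:=Y_1+\dots+Y_n$. Almost surely $h_n(Z_n)>0$. For $n\ge2$, the conditional density of $Y_n$ given $Z_n=t$ is $h(v)L_n(t,v)$, where

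$$L_n(t,v):=\frac{h_{n-1}(t-v)}{h_n(t)}.$$

Take $V$ independent of the $Y_i$, and let $\varphi(z):=z\ln z-z+1\ge0$. Define

$$I_n:=\mathbb E[\varphi(L_n(Z_n,V))]=\mathbb E[\ln L_n(Z_n,Y_n)]=\mathbb E\Big[\ln\frac{h_{n-1}(Z_{n-1})}{h_n(Z_n)}\Big].$$

These logarithms have integrable negative parts, because $z\ln z\ge-1/e$. We may therefore sum under the expectation, and telescoping gives (3.6).

Now let $T_1,\dots,T_J$ be the sums of the $Y_i$ over $J$ disjoint blocks of length $n$, and put $z_i:=L_n(T_i,V)$. Each $T_i$ has the law of $Z_n$. Hence

$$\mathbb Ez_i=1,\qquad\mathbb E[z_iV]=s/M,\qquad\mathbb E\varphi(z_i)=I_n. \tag{3.8}$$

Any $j$ of the block sums have joint density $\prod_ih_n(t_i)\,h_{M-jn}(s-\sum_it_i)/h_M(s)$. The product of the corresponding $z_i$ therefore has expectation at most

$$\frac1{h_M(s)}\,\mathbb E\int\prod_{i=1}^jh_{n-1}(t_i-V)\ h_{M-jn}\Big(s-\sum_{i=1}^jt_i\Big)\,dt=\frac{\mathbb E[h_{M-j}(s-jV)]}{h_M(s)}.$$

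Thus the left side of (3.7) is at least $\mathbb E\prod_{i=1}^J\frac{1+z_i}2$.

For $z\ge0$,

$$\ln\frac{1+z}2\ge\frac{z-1}2-\frac{\varphi(z)}4.$$

Indeed, the difference vanishes with its derivative at $1$, and its second derivative is $1/(4z)-1/(1+z)^2\ge0$. Also, for $\lambda\ge0$ and real $u$, the tangent inequality for the exponential gives

$$e^u\ge1+\lambda u-\varphi(\lambda)\ge1+\lambda u-(\lambda-1)^2.$$

Choose a unit vector $a$ with $a^T(s/M-\mathbb EV)=4\varrho$, and take $\lambda:=1+\theta a^TV/4\in[0,2]$. The two inequalities yield

$$\prod_{i=1}^J\frac{1+z_i}2\ \ge\ 1+\frac\lambda2\sum_{i=1}^J(z_i-1)-\frac12\sum_{i=1}^J\varphi(z_i)-\theta^2.$$

By (3.8), $\mathbb E[\lambda(z_i-1)]=\theta\varrho$. Taking expectations proves (3.7). □

The next theorem depends only logarithmically on the size of the tilt. This will allow us to take a tilt small enough to be removed afterwards.

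**Theorem 3.1** *Let $\phi(x,\xi)$ be measurable in $\xi$, and convex and $C^2$ in $x\in\mathbb R^m$, with $\|\nabla_x\phi\|\le1$. Let $\psi$ be a strongly convex $C^2$ function on $\mathbb R^m$. Let $0<\tau\le1$, and let $\zeta^1,\dots,\zeta^N$ be i.i.d. uniform on $B(0,\tau)$ and independent of the sample, with average $\bar\zeta$. Then the minimizer $X$ of $\mathbb E_N\phi(x,\xi)+\psi(x)+\bar\zeta^Tx$ over $\mathbb R^m$ satisfies*

$$\mathbb E\big\|\mathbb E_\xi\nabla_x\phi(X,\xi)+\nabla\psi(X)\big\|\le C\,R(m,N,\tau).$$

*Proof* The point $X$ lies in $\mathcal C:=\{x:\|\nabla\psi(x)\|\le2\}$. The left side is thus at most $3$, and we may assume $N\ge4m$. Put $M:=N-m$. Add an independent pair $(\xi^0,\zeta^0)$, and define

$$V_i(x):=\nabla_x\phi(x,\xi^i)+\nabla\psi(x)+\zeta^i,\qquad G_n(x):=\sum_{i=1}^n\big(V_i(x)-\zeta^i\big).$$

Let $\pi_n$ be the density of $\zeta^1+\dots+\zeta^n$. Then $V_1(x)+\dots+V_n(x)$ has density $h_{x,n}(s):=\mathbb E[\pi_n(s-G_n(x))]$. For $x\in\mathcal C$ we have $\|V_i(x)\|\le4$ and $h_{x,1}\le\bar h:=1/\mathrm{vol}\,B(0,\tau)$.

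*Step 1: the law of $X$.* The matrices $H_i:=\nabla V_i(x)$ are positive definite. The Cauchy–Binet formula, applied to $[H_1^{1/2},\dots,H_n^{1/2}]$, gives

$$\det\nabla G_n(x)=\sum_{A\subset\{1,\dots,n\},\ 1\le|A|\le m}\Delta_A(x).$$

Here $\Delta_A$ is the sum of the squared maximal minors that use columns from exactly the blocks in $A$. It is a nonnegative symmetric function of $(\xi^i)_{i\in A}$ and does not depend on $n$.

For $n\ge m$, put

$$W_n(x):=\sum_{k=1}^m\binom nk\Delta_{\{1,\dots,k\}}(x).$$

This involves only $\xi^1,\dots,\xi^m$. By exchangeability, $W_n$ may replace $\det\nabla G_n$ in any expectation whose other factor is nonnegative and symmetric in $\xi^1,\dots,\xi^n$.

Define measures $\nu$ and $\mu$ on $\mathcal C\times B(0,4m)$ by

$$\int\Phi\,d\nu:=\int_{\mathcal C}\mathbb E\Big[W_N(x)\,\Phi\Big(x,-\sum_{i=1}^mV_i(x)\Big)\Big]dx,\qquad d\mu:=h_{x,M}(s)\,d\nu(x,s).$$

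As the gradient of a strongly convex $C^2$ function, $G_N$ is a $C^1$ diffeomorphism of $\mathbb R^m$. Since $G_N(X)=-N\bar\zeta$, the density of $X$ is

$$\mathbb E\big[\pi_N(-G_N(x))\det\nabla G_N(x)\big]=\mathbb E\Big[W_N(x)\,h_{x,M}\Big(-\sum_{i=1}^mV_i(x)\Big)\Big].$$

So $\mu$ is a probability measure whose first marginal is the law of $X$.

The total mass of $\nu$ is $\mathbb E[\mathrm{vol}\,G_N(\mathcal C)]\le\mathrm{vol}\,B(0,3N)$. Jensen's inequality now gives

$$\int\ln\frac{\bar h}{h_{x,M}(s)}\,d\mu\le m\ln\frac{3N}\tau. \tag{3.9}$$

*Step 2: repeating one observation.* Let $0\le j<M$ and $jm\le N/2$. The map $G_{N-j}+jV_0$ is also a diffeomorphism, and its Jacobian determinant is at least that of $G_{N-j}$. Changing variables in $\int\pi_{N-j}=1$ gives

$$\int_{\mathcal C}\pi_{N-j}\big(-G_{N-j}(x)-jV_0(x)\big)\det\nabla G_{N-j}(x)\,dx\le1.$$

Taking expectations as in Step 1, we obtain

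$$\int_{\mathcal C}\mathbb E\Big[W_{N-j}(x)\,h_{x,M-j}\Big(-\sum_{i=1}^mV_i(x)-jV_0(x)\Big)\Big]dx\le1.$$

A random $k$-subset of $\{1,\dots,N\}$ misses a given $j$-subset with probability at least $1-jk/N$. Hence $W_{N-j}\ge(1-jm/N)W_N$, and

$$\int\mathbb E\big[h_{x,M-j}(s-jV_0(x))\big]\,d\nu(x,s)\le1+\frac{2jm}N. \tag{3.10}$$

*Step 3: summing over scales.* For $\mu$-almost every $(x,s)$, apply Lemma 3.1 with $V=V_0(x)$. The resulting functions $\varrho(x,s)$ and $I_n(x,s)$ are measurable by their integral formulas. Put

$$t:=\frac14\int\varrho\,d\mu,\qquad\bar I_n:=\int I_n\,d\mu.$$

Since $\|s/M\|\le4m/M\le4/3$ and $\|\mathbb EV_0(x)\|\le3$, we have $t\le1/3$. The expectation in the theorem is at most $16t+4m/M$. It therefore suffices to prove $t\le CR(m,N,\tau)$, and we may assume $t\ge2m/N$.

For an integer $n$ with $tN\le n<M$, take $J:=\lfloor(M-1)/n\rfloor$ and $\theta:=Jt$. Then

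$$n\ge2,\qquad\theta\le1,\qquad Jm\le N/2,\qquad J\ge N/(4n).$$

Integrate (3.7) against $\mu$ and use (3.10). This gives

$$\bar I_n\ \ge\ 4\theta t-\frac{2\theta^2}J-\frac{4m}N\ =\ 2Jt^2-\frac{4m}N\ \ge\ \frac{Nt^2}{2n}-\frac{4m}N.$$

Sum over $n$, noting that $M\ge3N/4$ and $\lceil tN\rceil\le3tN/2$. By (3.6) and (3.9),

$$\frac{Nt^2}2\ln\frac1{2t}\le m\ln\frac{3N}\tau+4m.$$

Since $t\le1/3$, it follows that $t^2\ln(e/t)\le u:=Cm\ln(N/\tau)/N$. If $u\le1$, then $t\le\sqrt u$. Hence $\ln(e/t)\ge\frac12\ln(e/u)$, and $t\le\sqrt2\,\Psi(u)$. This last bound is trivial if $u>1$. Now apply (2.5). □

## 4 Convergence of SAA stationary points

We now compare all approximate solutions of the original sample problem with one tilted solution.

**Lemma 4.1** *Let Assumption 2.1 hold and let $0<\delta\le1$. On an enlarged probability space there are a random vector $v$ and a random variable $\rho\ge0$, with $\mathbb E\rho\le CR(m,N,\delta)$, such that every $x\in S_N^\delta$ satisfies*

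(a) *$v^T(z-x)\ge-10\delta$ for all $z\in\mathcal X$;*

(b) *$f_N(z)\ge f_N(x)+v^T(z-x)-11\delta$ for all $z\in B(0,2)$;*

(c) *$F(z)\ge F(x)+v^T(z-x)-16\delta-\rho\|z-x\|$ for all $z\in B(0,2)$.*

*Proof* Replace $f(x,\xi)$ by $\min_{z\in B(0,2)}\{f(z,\xi)+\|x-z\|\}$. This changes nothing on $B(0,2)$ and makes $f(\cdot,\xi)$ convex and $1$-Lipschitz on $\mathbb R^m$. With $Y$ a centered Gaussian vector of covariance $I/m$, define

$$\phi(x,\xi):=\mathbb E_Yf(x+\delta Y,\xi),\qquad\psi(x):=\delta\|x\|^2+2\,\mathbb E_Yd(x+\delta Y,\mathcal X).$$

These functions satisfy the hypotheses of Theorem 3.1. Moreover, $f\le\phi\le f+\delta$, the gradient $\nabla_x\phi$ is $\sqrt m/\delta$-Lipschitz, and $0\le\psi\le3\delta$ on $\mathcal X$.

Take $\tau=\delta$. Let $\Theta$ be the objective in Theorem 3.1 and $X$ its minimizer. Put $v:=-\nabla\psi(X)$ and $f^*:=\min_{\mathcal X}f_N$. For every $z\in\mathbb R^m$,

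$$\Theta(z)\ge f_N(z)+2d(z,\mathcal X)+\delta(\|z\|^2-\|z\|)\ge f^*+d(z,\mathcal X)-\delta.$$

For $x\in S_N^\delta$ we have $\Theta(x)\le f^*+6\delta$. Therefore $\|X\|\le8$ and $\Theta(x)-\Theta(X)\le7\delta$.

Consider the Bregman divergence

$$\beta(x,x',\xi):=\phi(x,\xi)-\phi(x',\xi)-\nabla_x\phi(x',\xi)^T(x-x')\ge0,$$

and define $\beta_\psi(x,x')\ge0$ from $\psi$ in the same way. Because $\nabla\Theta(X)=0$,

$$\mathbb E_N\beta(x,X,\xi)+\beta_\psi(x,X)=\Theta(x)-\Theta(X)\le7\delta. \tag{4.11}$$

Convexity gives $\psi(z)\ge\psi(x)-v^T(z-x)-\beta_\psi(x,X)$, which proves (a). The same argument applies to $\mathbb E_N\phi$, whose gradient at $X$ is $v-\bar\zeta$. Since $|\bar\zeta^T(z-x)|\le3\delta$, it proves (b).

For (c), consider the functions

$$\eta(\xi)=\min\big(\beta(x,x',\xi)/t,\ 1\big),\qquad(x,x',t)\in B(0,1)\times B(0,8)\times[\delta,6].$$

Let $\Delta\le1$ be the supremum of $[\mathbb E\eta-2\mathbb E_N\eta]_+$ over this family. The functions are $C\sqrt m/\delta^2$-Lipschitz in their parameters, uniformly in $\xi$. The family therefore has a $1/N$-net in the supremum norm with at most $(C\sqrt mN/\delta^2)^{2m+1}$ elements. If $m\le N$, Lemma 2.1 gives

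$$\mathbb E\Delta\le C\min\{1,m\ln(N/\delta)/N\}\le CR(m,N,\delta).$$

If $m>N$, this bound is trivial.

Given $z\in B(0,2)$, take $t:=\max(\delta,2\|z-x\|)$. Convexity and the Lipschitz bound give

$$\phi(z,\xi)-\phi(x,\xi)-\nabla_x\phi(X,\xi)^T(z-x)\ge-\min(\beta(x,X,\xi),t).$$

By (4.11),

$$\mathbb E_\xi\min(\beta(x,X,\xi),t)\le14\delta+t\Delta\le15\delta+2\Delta\|z-x\|.$$

Thus (c) holds with $\rho:=\|\mathbb E_\xi\nabla_x\phi(X,\xi)-v\|+2\Delta$. Theorem 3.1 bounds $\mathbb E\rho$. □

**Theorem 4.1** *Under Assumption 2.2,*

$$\mathbb E\sup_{x\in S_N(\epsilon)}\|\nabla\hat F(x)-\nabla\hat f_N(x)\|\le C\,R(m,N,\epsilon).$$

*The supremum may be extended to all $\epsilon/N^2$-optimal solutions of (1.2).*

*Proof* Apply Lemma 4.1 to $\hat f$ with $\delta=\epsilon/N^2$. For a unit vector $a$, take $z=x-(\epsilon/N)a$. The Lipschitz continuity of the gradient gives

$$\hat F(z)\le\hat F(x)-\frac\epsilon Na^T\nabla\hat F(x)+\frac\delta2,$$

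and the same holds for $\hat f_N$. Comparison with (c) and (b) yields

$$\|\nabla\hat F(x)-v\|\le\rho+17/N,\qquad\|\nabla\hat f_N(x)-v\|\le12/N.$$

Finally, $R(m,N,\epsilon/N^2)\le3R(m,N,\epsilon)$ and $1/N\le CR(m,N,\epsilon)$. □

**Theorem 4.2** *Under Assumption 2.1, for $0<\delta\le1$,*

$$\mathbb E\sup_{x\in S_N^\delta}r_{26\delta}(x)\le C\,R(m,N,\delta).$$

*Proof* Combine (a) and (c) of Lemma 4.1. □

Theorem 4.2 covers the exact solutions of the unsmoothed SAA. It also covers the global solutions of (1.2) for any smoothing with $|\hat f-f|\le\delta/2$, convex or not.

*Remark 4.1* Neither theorem assumes metric regularity, uniqueness of solutions or a density for $\xi$. If $m\le\sqrt N$ and $\epsilon\ge N^{-a}$ for a fixed $a$, Theorem 4.1 gives $O(\sqrt{m/N})$ with no logarithmic factor.

## 5 Applications

We show that both theorems are sharp for a mean–risk problem smoothed by the functions used in [16].

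### 5.1 Conditional value at risk

Let $x=(y,\alpha)\in\mathbb R^{m-1}\times\mathbb R$ and $\mathcal X=B(0,1)$, and let

$$f(x,\xi):=\alpha+2[g(y,\xi)-\alpha]_+-w(\xi)^Ty,\qquad g(y,\xi):=\tfrac12\|y\|^2+b(y,\xi). \tag{5.12}$$

This is the Rockafellar–Uryasev objective for the CVaR of $g$ at level $1/2$, less a linear return. Call the problem *admissible* if $\|w\|\le1/4$, $|b|\le1$, $\|\nabla_yb\|\le1$ and $\nabla_yb$ is $1$-Lipschitz in $y$. Then $g$ and $f$ are convex.

Obtain $\hat f$ by replacing $[z]_+$ with either function of [16, Example 3.1]:

$$\hat p_1(z,\epsilon)=\begin{cases}(z+\epsilon)^2/(4\epsilon),&|z|\le\epsilon,\\ [z]_+,&|z|>\epsilon,\end{cases}\qquad\quad\hat p_2(z,\epsilon)=\epsilon\ln(1+e^{z/\epsilon}).$$

Then $\hat f$ is convex and $f\le\hat f\le f+2\epsilon$. On $B(0,2)$ both integrands are $8$-Lipschitz, and $\nabla_x\hat f$ is $14/\epsilon$-Lipschitz for $\epsilon\le1$. Thus $f/14$ and $\hat f/14$ satisfy Assumptions 2.1 and 2.2, respectively.

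The residual has a direct meaning here. For $\hat p_1$, the derivative in $\alpha$ at an interior stationary point $x$ of (1.2) shows that

$$\mathrm{Prob}\{g(y,\xi)>\alpha+\epsilon\}\le\frac{1+e_N(x)}2,\qquad\mathrm{Prob}\{g(y,\xi)>\alpha-\epsilon\}\ge\frac{1-e_N(x)}2.$$

So Theorem 4.1 controls the out-of-sample exceedance probability of the computed value-at-risk.

For the lower bounds, let $\xi=(K,U)$, where $U$ is uniform on $[-1,1]$ and independent of $K$. Write $\bar w:=\mathbb E_Nw$.

**Lemma 5.1** *Consider an admissible problem and a fixed sample. Let $0<\theta\le1$, $0<\gamma\le1/256$ and $0\le\delta\le\gamma\theta^2/16$. Suppose that, for every $y\in B(\bar w,4\sqrt\gamma)$, we have $b(y,\xi)=\gamma Ua(y,K)$ with $|a|\le1$, and*

$$\mathrm{Prob}_N\{Ua(y,K)>\theta\}\ge\frac{1+\theta}2. \tag{5.13}$$

*Then every $x\in S_N^\delta$ is interior to $\mathcal X$ and satisfies $r_\delta(x)\ge\theta/8$.*

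*Proof* With $t:=\alpha-\frac12\|y\|^2$,

$$f_N(x)=\tfrac12\|y-\bar w\|^2-\tfrac12\|\bar w\|^2+t+2\,\mathbb E_N[b(y,\xi)-t]_+.$$

Put $x_0:=(\bar w,\frac12\|\bar w\|^2)\in\mathcal X$. For $\|y-\bar w\|\le4\sqrt\gamma$ we have $|b|\le\gamma$, and hence

$$f_N(x)-f_N(x_0)\ge\tfrac12\|y-\bar w\|^2+|t|-4\gamma.$$

The convex set $\{x\in\mathbb R^m:f_N(x)\le f_N(x_0)+\delta\}$ contains $x_0$ and $S_N^\delta$. It has no point with $\|y-\bar w\|=4\sqrt\gamma$. All its points therefore satisfy $\|y-\bar w\|<4\sqrt\gamma$ and $|t|\le5\gamma$. Every point satisfying these two bounds is interior to $\mathcal X$.

Fix $x\in S_N^\delta$ and keep its component $y$ fixed. By (5.13), the slope of $f_N$ in $t$ is at most $-\theta$ on $(-\infty,\gamma\theta)$. Hence $x$ has

$$t\ge\gamma\theta-\delta/\theta\ge\gamma\theta/2.$$

The true law of $b(y,\xi)$ is symmetric. So the right derivative of $F$ at $t'\in[0,\gamma]$ is $\mathrm{Prob}\{|b|\le t'\}\ge t'/\gamma$. The secant slope of $F$ over $[0,\gamma\theta/2]$ is thus at least $\theta/4$, and by convexity the same is true over $[0,t]$. Taking $z=(y,\frac12\|y\|^2)$ in Definition 2.1 gives

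$$r_\delta(x)\ge\theta/4-\delta/t\ge\theta/8.\qquad\square$$

We now construct $w$ and $a$. Choose positive integers $m'\le m-1$ and $k$ with $m'k\le N$, and set

$$\kappa:=\frac N{m'k},\qquad q:=\lceil2^{15}\kappa\rceil,\qquad\theta:=\frac{2^{-10}}{\sqrt\kappa},\qquad\Lambda:=Nq^k. \tag{5.14}$$

Let $K=(j,l)$ be uniform on $\{1,\dots,m'\}\times\{1,\dots,k\}$. Choose a smooth $1$-periodic function $\chi$ with $|\chi|\le1$, $|\chi'|\le Cq$ and $|\chi''|\le Cq^2$, such that

$$\chi=1\ \text{ on }\big[-\tfrac1{4q},\tfrac14\big],\qquad\chi=-1\ \text{ on }\big[-\tfrac14,-\tfrac3{4q}\big].$$

With $\mathbf e_j$ the $j$th coordinate vector, define

$$w(\xi):=\mathrm{sign}(U)\,q^{-l}\mathbf e_j,\qquad a(y,K):=\chi(Nq^{l-1}y_j). \tag{5.15}$$

The $l$th signed digit of $N\bar w_j$ records the imbalance of signs in group $(j,l)$, and $a$ reads the sign of that digit.

**Lemma 5.2** *With probability at least $1/32$, inequality (5.13) holds for all $y\in B(\bar w,1/(8\Lambda))$.*

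*Proof* Let $n_K$ be the number of observations in group $K$, and let $T_K$ be the sum of their values of $\mathrm{sign}(U)$. The $T_K$ are centered and uncorrelated, and

$$\mathbb ET_K^2=\kappa,\qquad\mathbb ET_K^4\le4\kappa^2,\qquad\mathbb En_K^2\le2\kappa^2.$$

Hölder's inequality gives $\mathbb E|T_K|\ge\sqrt\kappa/2$. Therefore $Y:=N^{-1}\sum_K|T_K|$ satisfies $\mathbb EY\ge1/(2\sqrt\kappa)$ and $\mathbb EY^2\le1/\kappa$. By the Paley–Zygmund inequality,

$$\mathrm{Prob}\{Y\ge256\,\theta\}\ge1/16.$$

For $K=(j,l)$, put $T'_K:=\sum_{i=1}^{k-l}q^{-i}T_{(j,l+i)}$. Its variance is at most $2\kappa/q^2$. Call $K$ *bad* if $|T_K|>q/8$ or $|T_K'|>1/8$. By Chebyshev's inequality, this has probability at most $192\kappa/q^2$.

Let $Y'$ be the fraction of observations in bad groups. The Cauchy–Schwarz inequality gives $\mathbb EY'\le20\sqrt\kappa/q\le\theta$. Also, $Y'':=\mathrm{Prob}_N\{|U|\le\theta\}$ has mean $\theta$. By Markov's inequality, with probability at least $1/16-1/32$ we have both

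$$Y\ge256\,\theta\qquad\text{and}\qquad Y'+Y''\le64\,\theta.$$

If $K$ is not bad and $\|y-\bar w\|\le1/(8\Lambda)$, then

$$Nq^{l-1}y_j\equiv\frac{T_K+\vartheta}q\pmod1,\qquad\vartheta:=T_K'+Nq^l(y_j-\bar w_j),\quad|\vartheta|\le\tfrac14.$$

Thus $a(y,K)=s_K$, where $s_K:=1$ if $T_K\ge0$ and $s_K:=-1$ otherwise. The fraction of observations with $s_KU>0$ is $(1+Y)/2$. The left side of (5.13) is therefore at least

$$(1+Y)/2-Y'-Y''\ge(1+\theta)/2.\qquad\square$$

**Theorem 5.1** *There are absolute constants $c_0,c\in(0,1)$ with the following property. For all $m\ge2$, $N\ge2$ and $0<\delta\le c_0N^{-5}$, there is an admissible problem such that, with probability at least $1/32$,*

$$r_\delta(x)\ge c\,R(m,N,\delta)\qquad\text{for every }x\in S_N^\delta.$$

*Proof* Take $m':=\min(m-1,N)$ and use (5.14)–(5.15), with

$$b:=\gamma Ua,\qquad\gamma:=c_1\Lambda^{-2}.$$

We have $\|\nabla_ya\|\le C\Lambda$ and $\|\nabla_y^2a\|\le C\Lambda^2$. A sufficiently small absolute constant $c_1\le2^{-12}$ therefore makes the problem admissible, and gives $4\sqrt\gamma\le1/(16\Lambda)$. By Lemmas 5.1 and 5.2, it remains to choose $k$ so that

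$$\delta\le c_1\Lambda^{-2}\theta^2/16\qquad\text{and}\qquad\theta\ge cR(m,N,\delta). \tag{5.16}$$

For an absolute constant $c_2\in(0,1)$, the first condition follows from

$$\delta\le c_2N^{-3}\Big(\frac{2^{16}N}{m'k}\Big)^{-2k}. \tag{5.17}$$

Take $c_0:=2^{-32}c_2^2$. Then (5.17) holds for $k=1$, and $N^3/c_2\le\delta^{-3/5}$. Choose the largest integer $k\le N/m'$ satisfying (5.17).

If $\kappa<2$, then $\theta\ge2^{-11}$ and the second condition in (5.16) holds. Otherwise $m'=m-1$ and $k+1\le N/m'$, so (5.17) fails for $k+1$. This gives

$$\tfrac25\ln(1/\delta)\le4k\ln(2^{16}\kappa).$$

Since $m\le2m'$ and $\ln(N/\delta)\le\frac65\ln(1/\delta)$, we obtain

$$\frac{m\ln(N/\delta)}N\le\frac{C\ell}\kappa,\qquad\ell:=\ln(e\kappa).$$

Finally,

$$\Psi(\ell/\kappa)^2=\frac{\ell}{\kappa(\ell-\ln\ell)}\le\frac2\kappa.$$

Together with (2.5), this proves (5.16). □

After rescaling $f$ and $\delta$ by absolute constants, Theorem 5.1 shows that Theorem 4.2 is sharp for $m\ge2$ and $\delta\le cN^{-5}$. The lower bound holds at all approximate sample solutions. Hence no choice among them, and no other smoothing of the same uniform accuracy, avoids it.

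For the smoothed problem, let $\mathcal E(m,N,\epsilon)$ be the supremum of $\mathbb E\sup_{x\in S_N(\epsilon)}e_N(x)$ over all problems satisfying Assumption 2.2.

**Corollary 5.1** *Let $m\ge2$. For $0<\epsilon\le c_0N^{-5}/2$,*

$$cR(m,N,\epsilon)\le\mathcal E(m,N,\epsilon)\le CR(m,N,\epsilon).$$

*The same inequalities hold for all $0<\epsilon\le1$ with $c$ replaced by $c/m$. Consequently, for fixed $m$ and any sequence $\epsilon_N\in(0,1]$:*

(a) *$\mathcal E(m,N,\epsilon_N)=O(N^{-1/2})$ if and only if $\ln(1/\epsilon_N)=O(\ln N)$;*

(b) *$\mathcal E(m,N,\epsilon_N)\to0$ if and only if $\ln(1/\epsilon_N)=o(N)$.*

*Proof* The upper bound is Theorem 4.1. For $\epsilon\le c_0N^{-5}/2$, use Theorem 5.1 with $\delta=2\epsilon$, apply Proposition 2.1, and divide the integrand by $14$.

For larger $\epsilon$, (2.5) gives

$$R(m,N,\epsilon)\le Cm\,\Psi(N^{-1}\ln N)\le Cm/\sqrt N.$$

Take $\mathcal X=B(0,1)$ and the smooth integrand $\frac16\|x-\xi\mathbf e_1\|^2$, with $\xi$ uniform on $\{-\frac12,\frac12\}$. At its sample solution, $e_N=|\mathbb E_N\xi|/3$, which has mean at least $c/\sqrt N$.

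Statements (a) and (b) now follow from (1.4). □

The next example is a quantitative variant of the construction in [14, Theorem 3]. It shows that Theorem 4.1 would be false with a supremum over all of $\mathcal X$.

*Example 5.1* Let $m=2$ and $w=0$. Let $\epsilon$ be small, put $n:=\lfloor c\epsilon^{-1/2}\rfloor$, and take $\xi$ uniform on $\{-1,1\}^n$. Fix a smooth function $\omega$ supported in $(-\frac12,\frac12)$ with $\omega(0)=1$, and put

$$b(y,\xi):=\epsilon\sum_{j=1}^n\xi_j\,\omega(2ny-j).$$

For small $c$ this problem is admissible. With $\hat p_1$, we have $\partial_\alpha\hat f=-\xi_j$ at the point $y=j/(2n)$, $\alpha=y^2/2$. The standard lower bound for a maximum of independent binomial variables gives

$$\mathbb E\sup_{x\in\mathcal X}\|\nabla\hat F(x)-\nabla\hat f_N(x)\|\ \ge\ \mathbb E\max_{j\le n}|\mathbb E_N\xi_j|\ \ge\ c\min\Big(1,\sqrt{\frac{\ln n}N}\Big).$$

For $\epsilon=N^{-a}$ with $a>0$, the right side has order $\sqrt{\ln N/N}$. At the sample solutions the expected deviation is $O(N^{-1/2})$.

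### 5.2 A single problem for infinitely many sample sizes

The problem in Theorem 5.1 depends on $N$. The convergence theory of [16] concerns a fixed problem, so we finish by removing this dependence.

**Theorem 5.2** *Let $\mathcal I$ be an infinite set of sample sizes, and let $0<\delta_N\le N^{-6}$ for $N\in\mathcal I$. There is one admissible problem with $m=2$ such that, with probability one, for infinitely many $N\in\mathcal I$,*

$$r_{\delta_N}(x)\ge c\,R(2,N,\delta_N)\qquad\text{for every }x\in S_N^{\delta_N}.$$

*Proof* We choose integers $Q_i$ and sample sizes $N_i\in\mathcal I$ recursively, starting from $Q_1:=1$. Given $Q_i$, take $N_i\ge Q_i^2/c_0$ so large that

$$A_i:=\{y:\ 1/(2N_i)\le|y|\le2N_i^{-1/4}\}$$

is disjoint from the earlier sets $A_{i'}$. Then $Q_i^2\delta_{N_i}\le c_0N_i^{-5}$.

Let $k_i,q_i,\theta_i,\Lambda_i$ be the parameters in the proof of Theorem 5.1 for $m=2$, $N=N_i$ and $\delta=Q_i^2\delta_{N_i}$. Set

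$$Q_{i+1}:=32Q_i\Lambda_i,\qquad\gamma_i:=c_1(Q_i\Lambda_i)^{-2}.$$

We have $\ln(N_i/(Q_i^2\delta_{N_i}))\ge\frac67\ln(N_i/\delta_{N_i})$. Hence (5.16) gives

$$\delta_{N_i}\le\gamma_i\theta_i^2/16,\qquad\theta_i\ge cR(2,N_i,\delta_{N_i}).$$

Let $K$ be uniform on $(0,1]$. Define $w_i$ and $a_i$ by (5.15), using the $i$th set of parameters and $l=\lceil k_iK\rceil$. Choose smooth cutoffs $\omega_i:\mathbb R\to[0,1]$ supported in $A_i$ and equal to $1$ for $N_i^{-1}\le|y|\le N_i^{-1/4}$, with $|\omega_i'|\le CN_i$ and $|\omega_i''|\le CN_i^2$. Put

$$w:=\sum_i\frac{w_i}{Q_i},\qquad b(y,\xi):=U\sum_i\gamma_i\,\omega_i(y)\,a_i(Q_iy,K).$$

The terms of $b$ have disjoint supports. The $i$th term has first derivative at most $Cc_1/(Q_i\Lambda_i)$ and second derivative at most $Cc_1$ in absolute value. Thus $b$ is $C^1$ in $y$, including at $y=0$. The problem is admissible, provided that the absolute constant $c_1$ was fixed small enough.

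Consider the first $N_i$ observations. For $i'<i$, the integer $Q_i/Q_{i'}$ is divisible by $q_{i'}^{k_{i'}}$. So the earlier terms of $w$ contribute a multiple of $1/N_i$ to $Q_i\bar w$, and $a_i$ has period $1/N_i$. The later terms contribute at most $2Q_i/Q_{i+1}=1/(16\Lambda_i)$ in absolute value. Hence, for $|y-\bar w|\le4\sqrt{\gamma_i}$, the point $Q_iy$ lies within $1/(8\Lambda_i)$ of $\mathbb E_{N_i}w_i$, modulo this period.

The random variable $w$ is fixed, bounded, centered and nondegenerate, and $4\sqrt{\gamma_i}\le1/N_i$. By the central limit theorem, with probability tending to one, $\omega_i=1$ throughout $B(\bar w,4\sqrt{\gamma_i})$.

Let $E_i$ be the intersection of this event with the event of Lemma 5.2 for $w_i$ and $a_i$. Then $\mathrm{Prob}(E_i)\ge1/64$ for large $i$. On $E_i$, Lemma 5.1 gives the desired inequality at $N=N_i$.

The event that infinitely many $E_i$ occur therefore has probability at least $1/64$. Each $E_i$ is symmetric in the first $N_i$ observations, so this event is invariant under finite permutations of the sample sequence. By the Hewitt–Savage zero–one law, it has probability one. □

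*Remark 5.1* Suppose that $\ln(1/\epsilon_N)/\ln N$ is unbounded. Apply Theorem 5.2 with $\delta_N=2\epsilon_N$, along a subsequence on which this ratio tends to infinity. By Proposition 2.1, there is a fixed convex problem for which, with probability one, every choice of $x_N\in S_N(\epsilon_N)$ satisfies $\limsup_N\sqrt N\,e_N(x_N)=\infty$. If $\ln(1/\epsilon_N)$ is not $o(N)$, the same argument gives $\limsup_Ne_N(x_N)>0$.

These lower bounds concern the residual and the right side of the error bound in [16], not the distance to the solution set. The accumulation points of $x_N$ remain optimal when $\epsilon_N\to0$. We have not determined the exact dependence on $m$ when $c_0N^{-5}/2<\epsilon\le1$.
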